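# Limit Theory for Greedy Boosting of Gaussian RBF Neural Networks with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper derives the limit distribution of a radial basis function network fitted by greedy $L_2$-boosting. The nodes are Gaussian, are centred at the observations, may be re-used, and share an undersmoothing width $\sigma=T^{-\alpha}$. Boosting stops when no node lowers the residual sum of squares by more than $\Delta=T^{-\beta}$, where $\beta\ge5$ suffices. For weakly dependent regressors and martingale difference errors, the estimation error equals, to first order, a sinc-type kernel average of the errors with cut-off frequency $\sigma^{-1}\sqrt{2\ln(1/\Delta)}$. It is therefore asymptotically normal. The results apply on open sets where the regression function is smooth and the design density is positive and Hölder continuous. They hold at every point for one regressor, and outside a set of vanishing measure for several. An application gives a $\chi^2$ specification test based on boosting without re-use of nodes.

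*Keywords:* Neural Networks, Boosting, Matching Pursuit, Asymptotic Normality.

*AMS Classification:* 62G08, 62G20, 62M10.

## 1 Introduction

Kernel and series estimators are linear in the responses, and this makes their sampling distributions accessible. A neural network built by boosting has no such structure. Each node is chosen by maximising a fit to the current residuals, so a small change in one response can alter every later choice.

Kapetanios and Blake (2007) proposed boosting for radial basis function (RBF) networks with dependent data. They were motivated by the good performance of RBF specification tests such as that of Blake and Kapetanios (2003), and they saw the data-driven choice of nodes as the main advantage over series expansions. Their analysis gives a logarithmic convergence rate. It leaves open how the fitted network is distributed, and how the choice of nodes affects that distribution.

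Published work on greedy boosting, or matching pursuit (Mallat and Zhang (1993)), mostly concerns consistency and rates. Bühlmann (2006) proves consistency in high-dimensional linear models. Sancetta (2016) obtains the rate $(\ln K/T)^{1/8}$ with $K$ regressors and mixing data. Klusowski and Siegel (2023) determine the worst-case approximation exponent. Sharper statistical results are known when the greedy choice is removed or altered. Bühlmann and Yu (2003) and Park, Lee and Ha (2009) iterate a fixed linear smoother. Zhou and Hooker (2022) and Fang, Tan and Hooker (2025) prove central limit theorems for averaged forms of boosting whose tree structures are independent of the responses. Dombry and Duchamps (2026) prove a functional central limit theorem for the vanishing learning rate limit of boosting with randomised splits. We know of no published limit law for a nonparametric boosting estimator with exact greedy selection from the same responses.

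This paper gives such a law for Gaussian nodes of a common, undersmoothing width, when boosting is run to a sufficiently small polynomial tolerance. The algorithm involves no sample splitting, averaging, refitting or debiasing. To first order it fits every frequency below an explicit cut-off and none above it. The limit does not depend on the learning rate or on which nodes were selected. The result holds at each point of a region of smoothness when there is one regressor, and outside a set of vanishing measure when there are several.

The main step is to show that greedy boosting is local. The algorithm is designed to reduce the global sum of squares. We prove that it also reduces slowly varying *weighted* sums of squares concentrated near a given point, up to a negligible error. The argument of DeVore and Temlyakov (1996) can then be run separately near each point. Localisation by weighted energies is a classical device for differential equations (Agmon (1982)). Representing band-limited functions by Gaussians through division of Fourier transforms is also standard; see Hangelbroek and Ron (2010). For the linear method of Gaussian process regression, an approximately sinc equivalent kernel was found by Sollich and Williams (2005).

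Section 2 defines the estimator. Section 3 states the limit theorems, and Section 4 applies them to testing. Section 5 concludes. The Appendix contains the proofs.

## 2 Setup

The data satisfy
$$y_t=\mu(x_t)+\epsilon_t,\qquad x_t\in\mathbb R^d,\quad t=1,\dots,T. \tag{1}$$
The nodes are $\psi(x,c)=\exp(-|x-c|^2/\sigma^2)$, where $|\cdot|$ is the Euclidean norm. We fix a learning rate $\nu\in(0,1]$ and choose a tolerance $\Delta\in(0,1)$.

**Algorithm 1** *(Greedy RBF boosting)*

1. Set $k=0$ and $\hat\mu_0=0$.
2. For each $c\in\{x_1,\dots,x_T\}$, regress $y_t-\hat\mu_k(x_t)$ on $\psi(x_t,c)$ alone. Call the fall in the sum of squared residuals the *gain* of $c$.
3. If no gain exceeds $\Delta$, stop. Set $M=k$ and $\hat\mu=\hat\mu_M$.
4. Otherwise take a centre with the largest gain, breaking ties by any measurable rule. Obtain $\hat\mu_{k+1}$ by adding $\nu$ times its fitted term to $\hat\mu_k$. Increase $k$ by one and return to Step 2.

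**Remark 1** Kapetanios and Blake (2007) take $\nu=1$, leave the stopping rule open, and delete each centre once it is used. Algorithm 1 allows re-use, as does the algorithm of Bühlmann (2006) on which their proof is based. Section 4 treats the version with deletion.

**Remark 2** Each step lowers the sum of squares by at least $\nu\Delta$. Hence $M\le\sum_t y_t^2/(\nu\Delta)$.

To describe the limit, define
$$\Omega=\frac{\sqrt{2\ln(1/\Delta)}}{\sigma},\qquad D_\Omega(x)=\frac1{(2\pi)^d}\int_{|\omega|\le\Omega}e^{i\omega\cdot x}\,d\omega,\qquad V_T=\frac{D_\Omega(0)}T,$$
and
$$Z_T(x)=\frac1{Tp(x)}\sum_{t=1}^TD_\Omega(x-x_t)\,\epsilon_t, \tag{2}$$
where $p$ is the density of $x_t$. For $d=1$ we have $D_\Omega(x)=\sin(\Omega x)/(\pi x)$ and $V_T=\Omega/(\pi T)$.

## 3 Theoretical Results

Let $U\subset\mathbb R^d$ be open. The law of $\{(x_t,\epsilon_t)\}$ does not depend on $T$.

**Assumption 1** $\{x_t\}$ is strictly stationary. Its density $p$ is bounded, and is positive and Hölder continuous on $U$. For some $\lambda>1$, $|\mathrm{Cov}(1_I(x_t),1_I(x_{t+k}))|\le Ck^{-\lambda}$ for all $k\ge1$ and all cubes $I$ of side at most one.

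**Assumption 2** There is a filtration such that $x_t$ and $\epsilon_{t-1}$ are $\mathcal F_t$-measurable, $E(\epsilon_t|\mathcal F_t)=0$, $E(\epsilon_t^2|\mathcal F_t)=v(x_t)$ and $E(\epsilon_t^4|\mathcal F_t)\le C$. The function $v$ is bounded, and is positive and continuous on $U$.

**Assumption 3** $\mu=a_T\mu_0$ for a bounded sequence of constants $a_T$. The function $\mu_0$ satisfies $E\mu_0(x_t)^2<\infty$ and has Hölder smoothness $s>0$ on $U$.

**Assumption 4** $\sigma=T^{-\alpha}$ and $\Delta=T^{-\beta}$ with $\alpha,\beta>0$. For some $\zeta\ge0$ such that $T\sigma^da_T^2=O(T^\zeta)$,
$$d\alpha(1+1/\lambda)<1,\qquad \zeta<2s\alpha,\qquad \beta>5\zeta .$$

**Remark 3** The covariance bound holds under $\alpha$-mixing with coefficients $O(k^{-\lambda})$. Given a bounded density, it also follows from the near epoch dependence assumed by Kapetanios and Blake (2007). Indeed, replace $x_t$ and $x_{t+k}$ by their conditional expectations given the mixing variables dated within $k/3$ of them. The $L_2$ error is $O(k^{-3})$, so each indicator changes with probability $O(k^{-2})$, and the mixing inequality applies to the new indicators. Lagged responses are allowed as regressors.

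**Remark 4** For a fixed regression function, $a_T=1$ and $\zeta=1-d\alpha$. Assumption 4 then reads
$$\frac1{2s+d}<\alpha<\frac{\lambda}{d(\lambda+1)},\qquad\beta>5(1-d\alpha).$$
Such an $\alpha$ exists when $s>d/(2\lambda)$. In that case $V_T^{1/2}$ can be brought within an arbitrarily small power of $T$ of the usual rate $T^{-s/(2s+d)}$.

**Theorem 1** *Let Assumptions 1–4 hold, let $0<\kappa<1/2$, and put*
$$\pi_T(x)=\Pr\Big(|\hat\mu(x)-\mu(x)-Z_T(x)|>V_T^{1/2}(\ln T)^{-\kappa}\Big).$$

*(i) If $d=1$, then $\pi_T(x)\to0$ for every $x\in U$.*

*(ii) For every $d$ and every compact $\mathcal K\subset U$, $\int_{\mathcal K}\pi_T(x)\,dx\to0$.*

The next assumption covers both cases. The number $J$ is fixed.

**Assumption 5** Either $d=1$ and $x^{(1)},\dots,x^{(J)}$ are distinct fixed points of $U$, or $d$ is arbitrary and these points are drawn once, independently of the data, from a density on $U^J$. In the second case, convergence in distribution refers to the conditional law given the points, and holds in probability.

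**Theorem 2** *Under Assumptions 1–5,*
$$\left(\sqrt{\frac{p(x^{(j)})}{v(x^{(j)})V_T}}\;\big(\hat\mu(x^{(j)})-\mu(x^{(j)})\big)\right)_{j=1}^J\ \xrightarrow{d}\ N(0,I_J).$$

With any consistent estimators $\hat p$ and $\hat v$, the interval $\hat\mu(x)\pm1.96\{\hat v(x)V_T/\hat p(x)\}^{1/2}$ therefore has asymptotic coverage $0.95$ at each of these points.

**Remark 5** In this regime the data-driven choice of nodes has no first-order effect. The limit is the same for all learning rates and tie-breaking rules. It does not depend on $\mu_0$ outside $U$, where that function need only be square integrable. Nor does the variance fall where $\mu_0$ is flat.

**Remark 6** For $d\ge2$ we do not prove normality at every fixed point. The proof controls the local energy of the remainder, which lies in a thin shell of frequencies. This bounds its value at a point well enough when $d=1$. In higher dimensions such a function can concentrate at isolated points.

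## 4 Application to Nonparametric Specification Testing

We now consider the use for which the algorithm was designed. A parametric model $m(\cdot;\theta)$ is fitted, and boosting is applied to the residuals $\hat u_t=y_t-m(x_t;\hat\theta_T)$. Each centre is deleted after use, so that for $\nu=1$ the steps are those of Kapetanios and Blake (2007). The algorithm also stops if no centre remains. Denote its output by $\hat\mu$.

**Assumption 6** $x_t$ has bounded support, and
$$y_t=m(x_t;\theta_T)+V_T^{1/2}\mu_0(x_t)+\epsilon_t,$$
with $\mu_0$ as in Assumption 3 and $\max_t|m(x_t;\hat\theta_T)-m(x_t;\theta_T)|=O_p(T^{-1/2})$. Further, $\sigma=T^{-\alpha}$ and $\Delta=T^{-\beta}$, where $\alpha,\beta>0$ and $2d\alpha+\beta<1$.

The null hypothesis is $\mu_0=0$. Since the residuals carry little signal, $\beta$ may now be arbitrarily small.

**Theorem 3** *Let Assumptions 1, 2, 5 and 6 hold, and let $\hat p$ and $\hat v$ be consistent at the points $x^{(j)}$. Boosting with deletion stops after $M=O_p(T^{d\alpha+\beta}(\ln T)^C)=o_p(T)$ steps, for some constant $C$. The statistic*
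$$\sum_{j=1}^J\frac{\hat p(x^{(j)})\,\hat\mu(x^{(j)})^2}{\hat v(x^{(j)})\,V_T}$$
*converges in distribution to a $\chi^2_J$ law with noncentrality $\sum_jp(x^{(j)})\mu_0(x^{(j)})^2/v(x^{(j)})$.*

**Remark 7** The test of Kapetanios and Blake (2007) is limited to logarithmically small alternatives (their Remark 9). Theorem 3 shows that this limitation is not inherent in the algorithm. The present test has standard critical values. It has power against alternatives of order $T^{-(1-d\alpha)/2}(\ln T)^{d/4}$ that are non-zero at some $x^{(j)}$. We do not claim that it has the minimax property of the test of Guay and Guerre (2006).

## 5 Conclusions

With Gaussian nodes of a common undersmoothing width and a small enough tolerance, greedy boosting is asymptotically linear, and its equivalent kernel is explicit. This yields confidence intervals and $\chi^2$ tests for dependent data, at fixed points when $d=1$ and at most points when $d\ge2$.

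These are first-order results. The remainder is shown to be smaller than the leading term only by a power of $\ln T$. For a fixed regression function, the proof requires re-use of nodes and a tolerance that may entail far more than $T$ steps, although only polynomially many. We do not claim that the condition $\beta>5\zeta$ is sharp.

## A Proofs

**Local units.** Fix $x^*\in U$ and put
$$n=T\sigma^dp(x^*),\qquad X_t=(x_t-x^*)/\sigma,\qquad Y_t=n^{1/2}y_t .$$
Let $P$ place mass $1/n$ at each $X_t$. Write $\langle f,g\rangle=n^{-1}\sum_tf_tg_t$, with functions evaluated at $X_t$, and let $\|\cdot\|$ be the associated norm. Put $\phi(x)=e^{-|x|^2}$, $\phi_\tau=\phi(\cdot-\tau)$ and $c_\phi=(\int\phi^2)^{1/2}$. Integrals with no stated measure are Lebesgue integrals.

Set $f_k(X)=n^{1/2}\hat\mu_k(x^*+\sigma X)$ and
$$r_k=Y-f_k,\qquad u_k(\tau)=\langle r_k,\phi_\tau\rangle,\qquad\rho_k=\max_t\frac{|u_k(X_t)|}{\|\phi_{X_t}\|}.$$
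Then $\rho_k^2$ is the largest gain. If $\tau_k$ is the selected centre,
$$f_{k+1}=f_k+c_k\phi_{\tau_k},\qquad c_k=\nu u_k(\tau_k)/\|\phi_{\tau_k}\|^2 .$$
With $\delta=\Delta^{1/2}$, we have $\rho_k>\delta$ for $k<M$ and $\rho_M\le\delta$.

**Scales.** Choose $\eta>0$ with $5\eta<1-2\kappa$. Let $\ell=\ln T$ and
$$R=\sigma\Omega=\sqrt{2\beta\ell},\quad\gamma=\ell^{-1/2+\eta},\quad\Lambda=\ell^{1/2+\eta},\quad L=\ell^{1/2+2\eta},\quad\iota=e^{-R\gamma/2}.$$
Thus $e^{-R^2/4}=\delta$. The number $\iota$ decays faster than every power of $1/\ell$ and more slowly than every power of $1/T$. Let $W=T^c$ for a small $c>0$, and $Q=[-W^3,W^3]^d$.

Throughout, $T$ is large. Constants $C$ may change between occurrences and depend on fixed parameters, but not on $T$, $k$ or the sample. A quantity is *negligible* if it is $O(T^{-a})$ for every $a$.

**Filters.** We use $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$, so that $\hat\phi(\omega)=\pi^{d/2}e^{-|\omega|^2/4}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $j\in\{-3,-2,1\}$ define
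$$\hat K_j(\omega)=\chi\Big(\frac{|\omega|-R}\gamma-j\Big),\qquad\hat\Pi(\omega)=\chi\Big(\frac{|\omega|}\Lambda-1\Big).$$
These kernels are even and reproduce polynomials. Also $K_j*K_{j'}=K_j$ for $j<j'$, and $K_j*\Pi=K_j$. For $j<0$ define $H_j$ by $\hat H_j=\hat K_j/\hat\phi$, so that $K_j=\phi*H_j$.

Note that $e^{(R-\gamma)^2/4}\le2\iota/\delta$ and $e^{-(R+\gamma)^2/4}\le\iota\delta$. Bounding the $L_1$ norms of the derivatives of the Fourier transforms gives, for every fixed $a$,
$$\begin{aligned}
|H_j(x)|&\le\ell^C\iota\,\delta^{-1}(1+|x|)^{-a},\\
|(\phi-K_1*\phi)(x)|&\le\ell^C\iota\,\delta\,(1+|x|)^{-a},\\
(|K_j|+|\nabla K_j|+|\Pi|+|\nabla\Pi|)(x)&\le\ell^C(1+|x|)^{-a}.
\end{aligned}\tag{3}$$
In the same way, $\phi-\Pi*\phi$ and its gradient are bounded by a negligible multiple of $(1+|x|)^{-a}$.

The derivatives of $\hat K_j$ of order $a\ge1$ are $O(\gamma^{-a})$ and are supported in a shell of volume $O(R^{d-1}\gamma)$. Since $L\gamma\ge1$, Plancherel's theorem gives
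$$\int(K_j-D_R)^2+\int(|x|/L)^{2a}K_j^2\le CR^{d-1}\gamma,\qquad a=1,2,\dots\tag{4}$$

**Weights.** For a fixed integer $N>d$, let $w(x)=(1+|x|^2/L^2)^{-N}$. Then
$$\int w=CL^d,\qquad|\nabla w|\le Cw/L,\qquad\frac{w(x)}{w(y)}\le\Big(1+\frac{|x-y|}L\Big)^{2N}.\tag{5}$$
Write $\langle f,g\rangle_w=\langle wf,g\rangle$ and $\|f\|_w^2=\langle f,f\rangle_w$. The corresponding Lebesgue norm is $[f]=(\int wf^2)^{1/2}$.

**The linear benchmark.** Let $q$ be the Taylor polynomial at zero, of degree less than $s$, of $n^{1/2}\mu(x^*+\sigma X)$, and let $e(X)$ be the remainder. The coefficients of $q$ are $O(T^{\zeta/2})$, and
$$Y_t=q(X_t)+e_t+n^{1/2}\epsilon_t,\qquad e_t=e(X_t).$$
Convolution with $\phi$ is a bijection on polynomials of degree less than $s$. Hence $q=\phi*h_q$ for a polynomial $h_q$ with coefficients $O(T^{\zeta/2})$.

Let the signed measure $\xi$ place mass $n^{-1/2}\epsilon_t$ at each $X_t\in Q$, and define
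$$g_0=K_{-2}*\xi,\qquad g=q+g_0,\qquad\Xi=K_1*(w\xi)-wg_0 .$$
We shall show that $f_M$ is close to $g$.

### A.1 Lemmas

Assumptions 1–4 are in force in this subsection.

**Lemma 1** *If $c$ is small enough, then for each fixed $N$ the following hold with probability tending to one.*

*(a) $\sum_t(y_t^2+\epsilon_t^2)\le T^2$, and $|e_t|\le W^{-3d-1}$ whenever $X_t\in Q$.*

*(b) Every ball of radius $1/\ell$ in $Q$ contains at least $n\ell^{-d}/C$ of the $X_t$. For every continuously differentiable $F$,*
$$\Big|\int_QF\,dP-\int_QF\Big|\le W^{-1}\sup_Q(|F|+|\nabla F|).\tag{6}$$

*(c) With $\mathcal E=\ell^\eta L^dR^{d-1}\gamma$,*
$$\int\frac{(\Pi*(w\xi))^2}w\le\ell^C,\quad[g_0]\le\ell^C,\quad\int w|H_{-2}*\xi|\le\frac{\ell^C\iota}\delta,\quad\int\frac{\Xi^2}w\le\mathcal E .$$

**Proof of Lemma 1.** The first claim in (a) follows from Markov's inequality. For the second, $\sup_Q|e|\le CT^{\zeta/2-s\alpha}W^{3s}$ and $\zeta<2s\alpha$.

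For (b), divide $Q$ into equal cubes $I$ of side $\varsigma\asymp W^{-3d-2}$. The number of $X_t$ in $I$ has variance at most
$$CT\sum_{k\ge0}\min(\sigma^d,k^{-\lambda})\le CT\sigma^{d(1-1/\lambda)}.$$
Thus $\mathrm{Var}\,P(I)\le CT^{d\alpha(1+1/\lambda)-1}$, which is a negative power of $T$. By Hölder continuity of $p$, $|EP(I)/|I|-1|$ is bounded by a constant times a positive power of $\sigma W^3$. The number of cubes and $1/(\varsigma|I|)$ are of the order of fixed powers of $W$. For small $c$, Chebyshev's inequality and a union bound therefore give $|P(I)/|I|-1|\le\varsigma$ for all $I$, with probability tending to one. Both claims follow, because $\varsigma|Q|=O(W^{-2})$.

For (c), orthogonality of martingale differences gives, for non-random $F$,
$$E\Big(n^{-1/2}\sum_tF(X_t)\epsilon_t\Big)^2\le C\int F^2.\tag{7}$$
The first three bounds follow from (3), (5), (7) and Markov's inequality. For the last, write
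$$\Xi(x)=\int\big\{w(x)(K_1-K_{-2})(x-y)+K_1(x-y)(w(y)-w(x))\big\}\,d\xi(y).$$
By (5), $|w(y)-w(x)|\le Cw(x)(|x-y|/L)(1+|x-y|/L)^{2N}$. Hence (4) and (7) give $E\,\Xi(x)^2\le Cw(x)^2R^{d-1}\gamma$. It follows that $E\int\Xi^2/w\le C\ell^{-\eta}\mathcal E$. ∎

On the event in (a), $\|r_k\|\le T$, $P(\mathbb R^d)\le T$, $\|\phi_{X_t}\|^2\ge1/n$ and $M\le T^2/(\nu\Delta)$. So there is a constant $A\ge1$, independent of $N$, such that
$$\delta^{-1},\quad M,\quad\sum_k|c_k|,\quad\langle|r_k|,1\rangle,\quad|\xi|(\mathbb R^d)\quad\text{are all at most }T^A.$$
Put $s'=s+d+1$. Call $z$ *admissible* if $z=\phi*h$ for a signed measure $h$ with $\int(1+|\tau|)^{-s'}d|h|\le T^A$. Such a function satisfies $|z(x)|\le CT^A(1+|x|)^{s'}$. We enlarge $A$ so that $q$, $g_0$, $f_k$ and signed sums of up to three of these are admissible.

Next choose $N_0\ge2s'$ so large that, for $N\ge N_0$,
$$\sup_{|x|>W}(1+|x|)^{3s'}w(x)\le T^{-10A}.\tag{8}$$
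From now on $N$ is $N_0$ or $3N_0$, and we work on the event on which Lemma 1 holds for both values. The remaining lemmas are deterministic, and their error terms are uniform on this event.

**Lemma 2** *For admissible $z$ and $z'$,*
$$|z|+|\nabla z|\le\ell^C(1+[z])\,w^{-1/2},\tag{9}$$
$$\langle z,z'\rangle_w=\int wzz'+O(\ell^CW^{-1})(1+[z])(1+[z']),\tag{10}$$
$$\langle Y-q,z\rangle_w=\int z\,\Pi*(w\xi)+O(\ell^CW^{-1})(1+[z]),\tag{11}$$
$$\|Y-q-z\|_w^2-\|Y-q\|_w^2\ge-\ell^C.\tag{12}$$

**Proof of Lemma 2.** The function $z-\Pi*z=(\phi-\Pi*\phi)*h$ and its gradient are bounded by a negligible multiple of $(1+|x|)^{s'}$. By Cauchy–Schwarz, (3) and (5), $\Pi*z$ and its gradient are bounded by $\ell^C[z]w^{-1/2}$. This proves (9).

In (10) and (11), the contributions from outside $Q$ are $O(1/T)$ by (8). Inside $Q$, (10) follows from (6) with $F=wzz'$, and from (9).

In (11), the terms $e_t$ contribute at most $W^{-3d-1}P(Q)\ell^C(1+[z])$, and $P(Q)\le CW^{3d}$. The errors contribute $\int wz\,d\xi$. This differs negligibly from $\int w(\Pi*z)\,d\xi=\int z\,\Pi*(w\xi)$.

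Finally, (10), (11) and Lemma 1(c) show that the left side of (12) is at least $\frac12[z]^2-\ell^C(1+[z])$. Minimising over $[z]$ gives (12). ∎

**Lemma 3** *Let $F$ be holomorphic on $\{z\in\mathbb C^d:|\mathrm{Im}\,z|<2\Lambda\}$, with $|F(z)|\le C_0(1+|z|/\Lambda)^{C_0}$. Then there is a function $h$ such that $\sup_{\mathbb R^d}|F\phi-\phi*h|$ is negligible and $\int(1+|y|)^a|h(y)|\,dy\le C$ for every fixed $a$. The bounds depend on $F$ only through $C_0$.*

**Proof of Lemma 3.** For real $y$ with $|y|<2\Lambda$, shifting the contour gives
$$\widehat{F\phi}(\omega)=e^{|y|^2-\omega\cdot y}\int F(x-iy)\,e^{-|x|^2+i(2y-\omega)\cdot x}\,dx.\tag{13}$$
For $|\omega|<4\Lambda$, take $y=\omega/2$. Then $\widehat{F\phi}(\omega)=e^{-|\omega|^2/4}\tilde F(\omega)$, where
$$\tilde F(\omega)=\int F(x-i\omega/2)\,e^{-|x|^2}dx .$$
The function $\tilde F$ is holomorphic and bounded on the complex ball $|\omega|<4\Lambda$. By Cauchy's estimates, its derivatives of order $a$ are $O(\Lambda^{-a})$ for real $|\omega|\le2\Lambda$.

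Define $\hat h=\pi^{-d/2}\tilde F\hat\Pi$. Integration by parts gives $|h(y)|\le C\Lambda^d(1+\Lambda|y|)^{-a}$ for every $a$, which proves the integral bound.

The Fourier transform of $F\phi-\phi*h$ is $(1-\hat\Pi)\widehat{F\phi}$, and it vanishes for $|\omega|\le\Lambda$. For $|\omega|\ge\Lambda$, take $y=\Lambda\omega/(2|\omega|)$ in (13) to obtain $|\widehat{F\phi}(\omega)|\le Ce^{-\Lambda|\omega|/4}$. The integral of this bound over $|\omega|\ge\Lambda$ is negligible, because $\Lambda^2=\ell^{1+2\eta}$. ∎

The next lemma shows that the weight can be taken outside a correlation. The error is small relative to the largest correlation, which is the one that the algorithm selects.

**Lemma 4** *Let $\bar\rho_k=\max(\rho_k,\delta)$ and $\Gamma(\tau)=(1+|\tau|/W^2)^{3A/c}$. Uniformly in $k\le M$,*
$$|u_k(\tau)|\le(c_\phi+o(1))\,\bar\rho_k\,\Gamma(\tau)\qquad\text{for all }\tau\in\mathbb R^d.\tag{14}$$
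*Uniformly also in $|\tau|\le W$, we have $\|\phi_\tau\|=c_\phi+o(1)$ and*
$$\|\phi_\tau\|_w^2=w(\tau)(c_\phi^2+o(1)),\qquad\langle r_k,\phi_\tau\rangle_w=w(\tau)\{u_k(\tau)+o(\bar\rho_k)\}.\tag{15}$$

**Proof of Lemma 4.** Apply (6) to $\phi_\tau^2$ and to $w\phi_\tau^2/w(\tau)$, and use (5). This gives both statements about norms, in fact for all $|\tau|\le W^3/2+1$. The parts outside $Q$ are negligible.

Let $\bar u=\sup_\tau|u_k(\tau)|/\Gamma(\tau)$, which is finite because $|u_k|\le T^A$. We have $\Gamma(\tau+y)\le\Gamma(\tau)(1+|y|)^{3A/c}$. For $F$ as in Lemma 3 it follows that
$$|\langle r_k,(F\phi)(\cdot-\tau)\rangle|\le\Big|\int h(y)u_k(\tau+y)\,dy\Big|+\delta\le C\bar u\,\Gamma(\tau)+\delta.\tag{16}$$
Taking $F(z)=z_j/\Lambda$ for each coordinate $j$ gives $|\nabla u_k(\tau)|\le C\Lambda(\bar u\,\Gamma(\tau)+\delta)$.

If $|\tau|\le W^3/2$, there is a candidate centre within distance $1/\ell$ of $\tau$. At that centre $|u_k|\le(c_\phi+o(1))\rho_k$. Therefore
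$$|u_k(\tau)|/\Gamma(\tau)\le(c_\phi+o(1))\rho_k+C(\Lambda/\ell)(\bar u+\delta).$$
If $|\tau|>W^3/2$, then $|u_k(\tau)|/\Gamma(\tau)\le CT^{-2A}=o(\delta)$. Taking the supremum over $\tau$ and using $\Lambda/\ell\to0$ proves (14).

The weight $w$ extends holomorphically to the tube in Lemma 3. Indeed, for $z=x+iy$ in the tube, the real part of $1+\sum_j(\tau_j+z_j)^2/L^2$ is at least $\frac12(1+|\tau+x|^2/L^2)$. Consequently
$$|\nabla w(\tau+z)|\le CL^{-1}w(\tau+x)\le CL^{-1}w(\tau)(1+|x|/L)^{2N}.$$
So Lemma 3 applies, uniformly in $\tau$, to
$$F(z)=\frac L\Lambda\Big(\frac{w(\tau+z)}{w(\tau)}-1\Big).$$
For $|\tau|\le W$ we have $\Gamma(\tau)=1+o(1)$. Hence (14) and (16) give
$$|\langle r_k,\phi_\tau\rangle_w-w(\tau)u_k(\tau)|\le C(\Lambda/L)\,w(\tau)\,\bar\rho_k .$$
Since $\Lambda/L\to0$, this proves (15). ∎

Call step $k<M$ *near* if $|\tau_k|\le W$. Put $d_k=\|r_k\|_w^2-\|r_{k+1}\|_w^2$ for near steps and $d_k=0$ for the others. Let
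$$S_k=\sum_{j<k,\ j\text{ near}}w(\tau_j)|c_j| .$$
For a near step, Lemma 4 gives
$$d_k=2c_k\langle r_k,\phi_{\tau_k}\rangle_w-c_k^2\|\phi_{\tau_k}\|_w^2=(2-\nu+o(1))\,c_\phi\,\rho_k\,(S_{k+1}-S_k).\tag{17}$$
Thus every near step lowers the weighted sum of squares. The remaining steps change it by at most $1/T$ in total, by (8) and the bound $\sup_xw(x)\phi_\tau(x)\le Cw(\tau)$.

**Lemma 5** *Fix $0<b<1/2$. Let $G=\phi*h$ be admissible, and put*
$$B=1+\int w\,d|h|,\qquad E_k=\|Y\|_w^2-\|Y-G\|_w^2-\sum_{j<k}d_j .$$
*Then $E_k$ is non-increasing and is within $1/T$ of $\|r_k\|_w^2-\|Y-G\|_w^2$. Moreover:*

*(i) if $j\le k\le M$ and $E_k\ge1$, then $B+S_k\le(B+S_j)E_j^{1/b}$;*

*(ii) if $E_M\ge1$, then $B+S_M\ge1/(3c_\phi\delta)$.*

**Proof of Lemma 5.** The first two claims have just been shown. By convexity,
$$\|r_k\|_w^2-\|Y-G\|_w^2\le2\langle r_k,G-f_k\rangle_w .$$
Expand $G-f_k$ in the functions $\phi_\tau$. For $|\tau|\le W$, Lemma 4 gives $|\langle r_k,\phi_\tau\rangle_w|\le(c_\phi+o(1))\bar\rho_kw(\tau)$. The terms with $|\tau|>W$ contribute $o(\delta)$, by (8). Hence, whenever $E_k\ge1$,
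$$E_k\le(2c_\phi+o(1))\,\bar\rho_k\,(B+S_k).\tag{18}$$
Since $\bar\rho_M=\delta$, this proves (ii).

If $k<M$ and $E_k\ge1$, then $\bar\rho_k=\rho_k$. By (17) and (18),
$$E_{k+1}\le E_k(1-bx),\qquad x=\frac{S_{k+1}-S_k}{B+S_k}.$$
As $(1-bx)(1+x)^b\le1$, we obtain $E_{k+1}(B+S_{k+1})^b\le E_k(B+S_k)^b$. Iterating proves (i). ∎

**Lemma 6** *Let $N=3N_0$ and $z=g-f_M$. Then*
$$[z]^2\le C\mathcal E,\qquad z(0)^2\le C\mathcal ER^{d-1}\gamma .$$

**Proof of Lemma 6.** *Step 1: the signal is fitted early.* In this step $N$ may be $N_0$ or $3N_0$. Since $\beta>5\zeta$, we can choose $b<1/2$ with $\zeta(1/2+1/b)<\beta/2$.

Apply Lemma 5 with $G=q$. Then $B\le\ell^CT^{\zeta/2}$. By Lemma 2 and Lemma 1(c),
$$E_0=\|q\|_w^2+2\langle Y-q,q\rangle_w\le\ell^CT^\zeta,\qquad E_M\ge-\ell^C.$$
As long as $E_k\ge1$, Lemma 5(i) gives
$$B+S_k\le\ell^CT^{\zeta(1/2+1/b)}=o(\iota/\delta).$$
By Lemma 5(ii), it follows that $E_M<1$. Let $k_0\le M$ be the first index with $E_{k_0}<1$.

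For near steps $|c_k|\le C\rho_k$, and $w\le1$. So (17) gives $(S_{k+1}-S_k)^2\le Cd_k\le C(E_0-E_M)\le\ell^CT^\zeta$. This controls the last step before $k_0$, and therefore
$$S_{k_0}\le\iota/\delta.\tag{19}$$
Since $\rho_k>\delta$ for $k<M$, (17) also gives $\delta(S_M-S_{k_0})\le C(E_{k_0}-E_M)\le\ell^C$. Hence $S_M\le\ell^C/\delta$.

*Step 2: high frequencies are not fitted.* Step 1 with $N=N_0$, together with (8), yields
$$\sum_{k<M}|c_k|(1+|\tau_k|)^{-2N_0}\le\ell^C/\delta .$$
Put $z_H=z-K_1*z$. Since $K_1*g=g$,
$$z_H=-\sum_kc_k(\phi-K_1*\phi)(\cdot-\tau_k).$$
By (3), $|z_H(x)|\le\ell^C\iota(1+|x|)^{2N_0}$. From here on $N=3N_0$, and so
$$|z_H(0)|+[z_H]\le\ell^C\iota.\tag{20}$$

*Step 3: locally, boosting fits as well as $g$.* Apply Lemma 5 with $G=g$, and mark the resulting quantities by primes. Lemma 1(c) gives $B'\le\ell^C\iota/\delta$. By (12),
$$E'_{k_0}=E_{k_0}+\|Y-q\|_w^2-\|Y-g\|_w^2\le\ell^C .$$
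Suppose that $E'_M\ge1$. Then Lemma 5(i) and (19) give $B'+S_M\le\ell^C\iota/\delta$, which contradicts Lemma 5(ii). Hence $E_M'<1$. Since $r_M=Y-g+z$,
$$\|z\|_w^2+2\langle Y-g,z\rangle_w\le2.\tag{21}$$

By (10), (11) and $K_1*\Pi=K_1$,
$$\begin{aligned}\langle Y-g,z\rangle_w&=\int z\{\Pi*(w\xi)-wg_0\}+o(1)(1+[z])\\&=\int z\,\Xi+\int z_H\,\Pi*(w\xi)+o(1)(1+[z]).\end{aligned}$$
By Cauchy–Schwarz, Lemma 1(c) and (20), the two integrals in the last line are bounded in absolute value by $\mathcal E^{1/2}[z]$ and $o(1)$. Inserting this and (10) in (21) gives
$$\tfrac12[z]^2\le3+(2\mathcal E^{1/2}+1)[z].$$
As $\mathcal E\ge1$, we conclude that $[z]^2\le C\mathcal E$.

*Step 4: low frequencies are fitted.* Write $K=K_{-3}$. By (3), (14) and $\bar\rho_M=\delta$,
$$|\langle r_M,K\rangle|=\Big|\int H_{-3}(\tau)\,u_M(\tau)\,d\tau\Big|\le\ell^C\iota .$$
Now $r_M=(Y-q)-g_0+z$. By (3), the contributions to $\langle r_M,K\rangle$ from outside $Q$ are negligible. Lemma 1(a), (6) and (9) then give
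$$\langle r_M,K\rangle=\int K\,d\xi-\int Kg_0+\int Kz+O(\ell^CW^{-1}).$$
The first two terms cancel, because $K*K_{-2}=K$. Thus $|(K*z)(0)|\le\ell^C\iota$. With (20), this gives
$$z(0)=\int(K_1-K_{-3})\,z+O(\ell^C\iota).$$
By (4), $\int(K_1-K_{-3})^2/w\le CR^{d-1}\gamma$. Cauchy–Schwarz and Step 3 complete the proof. ∎

### A.2 Proofs of Theorems

**Proof of Theorem 1.** Note that $nV_T=p(x^*)D_R(0)\asymp R^d$. For $|X|\le L$,
$$n^{1/2}(\hat\mu-\mu-Z_T)(x^*+\sigma X)=-z(X)-e(X)+n^{-1/2}\sum_tF_X(X_t)\epsilon_t,\tag{22}$$
where
$$F_X(y)=K_{-2}(X-y)1_Q(y)-\frac{p(x^*)}{p(x^*+\sigma X)}D_R(X-y).$$
We have $|e(X)|\le W^{-1}$. By (3), (4) and Hölder continuity of $p$, $\int F_X^2\le CR^{d-1}\gamma$. So (7) shows that the last term of (22) has second moment $O(R^d\ell^{-1+\eta})=o(R^d\ell^{-2\kappa})$, uniformly in $|X|\le L$.

If $d=1$, Lemma 6 gives, with probability tending to one,
$$z(0)^2\le C\ell^\eta L\gamma^2\le CR\,\ell^{-1+5\eta}=o(R\,\ell^{-2\kappa}).$$
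This proves (i).

For general $d$, the weight $w$ is bounded below on $|X|\le L$. By Lemma 6, with probability tending to one, the average of $z^2$ over this ball is at most
$$C\mathcal E/L^d\le CR^d\ell^{-1+2\eta}=o(R^d\ell^{-2\kappa}).$$
By Markov's inequality in $X$ and Fubini's theorem, the average of $\pi_T$ over the ball of radius $\sigma L$ about $x^*$ tends to zero. This holds for every $x^*\in U$.

Integrate these averages over $x^*$ in a compact neighbourhood of $\mathcal K$ within $U$. The result tends to zero by dominated convergence. Since $\sigma L\to0$, it is eventually at least $\int_{\mathcal K}\pi_T$. This proves (ii). ∎

**Proof of Theorem 2.** By Theorem 1, each $\pi_T(x^{(j)})$ tends to zero, in probability if the points are random. Random points are distinct almost surely. It therefore suffices to prove the result for $Z_T$ at distinct fixed points, in any dimension.

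We use the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1). If the conditional variances of a martingale difference array sum to a constant in the probability limit, and its fourth moments sum to $o(1)$, then the row sums are asymptotically normal with that variance.

In local units at $x^*=x^{(j)}$,
$$V_T^{-1/2}Z_T(x^*)=\{np(x^*)D_R(0)\}^{-1/2}\sum_tD_R(X_t)\epsilon_t .$$
Since $D_R=R^dD_1(R\,\cdot)$, we have
$$\int D_R^2=D_R(0),\qquad\int_{|X|>1}D_R^2=o(R^d),\qquad\int D_R^4\le CR^{3d}.$$

The sum of the conditional variances is
$$\{p(x^*)D_R(0)\}^{-1}\int D_R(X)^2\,v(x^*+\sigma X)\,dP .$$
The part outside $Q$ has expectation $o(1)$. The part inside $Q$ tends to $v(x^*)/p(x^*)$ in probability, by (6) and continuity of $v$. The sum of the fourth moments is $O(R^d/n)=o(1)$.

For two distinct points, put $X'=(x^{(j')}-x^{(j)})/\sigma$. The summed conditional covariance has expected absolute value at most $CR^{-d}\int|D_R(X)D_R(X-X')|\,dX$. For large $T$, each $X$ satisfies $|X|>1$ or $|X-X'|>1$. So this bound is $o(1)$, by Cauchy–Schwarz. The Cramér–Wold device completes the proof. ∎

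**Proof of Theorem 3.** We first bound $M$. Write $\hat u_t=\epsilon_t+\varrho_t$. By Assumption 6, $\sum_t\varrho_t^2=O_p(\sigma^{-d}\ell^{d/2})$. Each step lowers the sum of squares by at least $\nu\Delta$, so
$$\nu\Delta M\le2\sum_t\varrho_t^2+2\sum_t\epsilon_t\hat\mu(x_t)-\tfrac12\sum_t\hat\mu(x_t)^2 .\tag{23}$$

Periodise the Gaussian node, with a fixed period larger than twice the diameter of the support of $x_t$. Truncate its Fourier series at frequency $\Lambda/\sigma$. Both operations cause a negligible error on the support, and the Fourier coefficients have a bounded absolute sum. Hence, with probability tending to one, $\hat\mu(x_t)=\mathbf b'\mathbf s_t$ up to a negligible error, with $|\mathbf b|\le CT^A$. Here $\mathbf s_t$ is a vector of $O((\Lambda/\sigma)^d)$ non-random sine and cosine functions evaluated at $x_t$.

Put $\mathbf G_t=T^{-2A}I+\sum_{j\le t}\mathbf s_j\mathbf s_j'$ and $\mathbf m_t=\sum_{j\le t}\mathbf s_j\epsilon_j$. The last two terms of (23) are at most
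$$2\mathbf b'\mathbf m_T-\tfrac12\mathbf b'\mathbf G_T\mathbf b+O(1)\le2\mathbf m_T'\mathbf G_T^{-1}\mathbf m_T+O(1).$$
We bound this by the determinant argument of Lai and Wei (1982). We have $\mathbf G_t^{-1}\le\mathbf G_{t-1}^{-1}$ and $\mathbf s_t'\mathbf G_t^{-1}\mathbf s_t=1-\det\mathbf G_{t-1}/\det\mathbf G_t$. Therefore
$$E(\mathbf m_t'\mathbf G_t^{-1}\mathbf m_t\mid\mathcal F_t)\le\mathbf m_{t-1}'\mathbf G_{t-1}^{-1}\mathbf m_{t-1}+C\ln\frac{\det\mathbf G_t}{\det\mathbf G_{t-1}} .$$
Taking expectations and summing gives $E\,\mathbf m_T'\mathbf G_T^{-1}\mathbf m_T\le C(\Lambda/\sigma)^d\ell$. Thus $M=O_p(T^{d\alpha+\beta}\ell^C)$.

Since $2d\alpha+\beta<1$, it follows that $M=o_p(n\ell^{-d})$. The same condition implies $d\alpha(1+1/\lambda)<1$, so Lemma 1(b) applies. With probability tending to one, every ball of radius $1/\ell$ in $Q$ therefore contains an unused centre at every step, and the algorithm stops by the tolerance rule.

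Redefine $\rho_k$ as the maximum over unused centres. The proof of Lemma 4 needs only one available centre in each such ball, and no other lemma uses the availability of centres.

Now take $\hat u_t$ as the response and $a_T=V_T^{1/2}$. Then $T\sigma^da_T^2\asymp\ell^{d/2}$, so Assumption 4 holds for a small enough $\zeta>0$. Estimation of $\theta$ adds to $e_t$ a term that is $O_p(\sigma^{d/2})$ uniformly in $t$. Lemma 1(a) thus remains true for small $c$, and Lemmas 2–6 use no other property of the $e_t$.

The proofs of Theorems 1 and 2 therefore apply with $\mu=V_T^{1/2}\mu_0$. The variables $\{p(x^{(j)})/(v(x^{(j)})V_T)\}^{1/2}\hat\mu(x^{(j)})$ converge jointly to independent normal variables with unit variances and means $\{p(x^{(j)})/v(x^{(j)})\}^{1/2}\mu_0(x^{(j)})$. Slutsky's theorem gives the result. ∎
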